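\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Xset}{\mathfrak{X}}
\newcommand{\Wk}{\mathcal{W}_\kappa}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ltriv}{L_F^{\mathrm{triv}}}

\title{The exact cost of distribution-free conditional coverage\\
on balls and half-spaces in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets that must cover with probability $1-\alpha$ on every
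ball, or every half-space, containing a fraction $\delta$ of the population,
whatever the distribution of the data. With $n$ observations in $d$ dimensions,
this guarantee is known to be nearly free when $d\ll n$, and to force a trivial
solution when $d\gg n^2$. We find its exact cost when $d/n\to\kappa$. For Gaussian
features and independent noise, the shortest length attainable with high
probability is the value of an explicit variational problem, the same for balls
as for half-spaces. The trivial solution is optimal as soon as $\kappa\geq1$, and
this threshold is sharp. The result rests on a characterization of the
one-dimensional projections that an arbitrary distribution can have while its
samples pass for Gaussian.
\end{abstract}

\section{Introduction}

Suppose that $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})\in\R^d\times\R$ are independent
draws from an unknown distribution. Having seen the first $n$ pairs and the
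features $X_{n+1}$, we want to report a set $\Ch_n(X_{n+1})\subseteq\R$ that
probably contains $Y_{n+1}$.

For a concrete case, take a hospital that has acquired a model predicting length
of stay from a few hundred measurements, and that calibrates its prediction
intervals on a few thousand of its own records. The intervals should be reliable
for every sizable group of similar patients, and for every sizable group singled
out by a linear risk score. Groups of the first kind are balls in feature space,
and groups of the second kind are half-spaces.

\citet{barber2021} formalized this requirement. Given $\alpha,\delta\in(0,1)$ and
a class $\Xset$ of subsets of $\R^d$, a method satisfies
$(1-\alpha,\delta,\Xset)$-CC, for conditional coverage, if
\begin{equation}\label{eqn:CC}
\PP\{Y_{n+1}\in\Ch_n(X_{n+1})\mid X_{n+1}\in A\}\geq1-\alpha
\end{equation}
for every distribution of the data and every $A\in\Xset$ of probability at least
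$\delta$. Throughout, $\Xset$ is the class of closed Euclidean balls, the class
of half-spaces, or the union of the two.

There are two benchmarks for the length of such a set. An oracle that knew the
distribution could report an ordinary interval of level $1-\alpha$. At the other
end, any method with marginal coverage $1-\alpha\delta$
satisfies~\eqref{eqn:CC} trivially, at the price of much longer intervals. The
existing theory says which benchmark applies when $d$ is much smaller or much
larger than $n$. Our hospital is in neither situation. How long must its
intervals be?

\subsection{Summary of contributions}
We answer this question when $d/n\to\kappa\in(0,\infty)$. Coverage is required
for all distributions and all $n$. Length is measured under a location model with
standard Gaussian features.

The obstruction to short intervals is a direction $v$ along which the features
are related to the noise in a way that the sample does not reveal. In
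Section~\ref{sec:lower} we describe such relations by a family of relative
entropy inequalities, and define $\Lambda_F(\kappa)$ as the smallest length that
protects against all of them. Theorem~\ref{thm:lower} shows that no valid method
is shorter than $\Lambda_F(\kappa)$ with probability tending to one.
Theorem~\ref{thm:upper} shows that every larger length is attained. The function
$\Lambda_F$ rises from the oracle length at rate $\sqrt\kappa$ and has reached
the trivial length by $\kappa=1$ (Proposition~\ref{prop:shape}). For
$1/2<\kappa<1$ and small $\delta$, it is strictly below the best length available
to a method that must be valid for exchangeable data.

The main difficulty is in the upper bound. A distribution with a bad direction
$v$ can be arbitrary in the other $d-1$ directions, and might use this freedom to
conceal $v$. Our central result, Theorem~\ref{thm:certify}, says that it cannot
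gain anything in this way: the detection threshold against \emph{all}
distributions with a given projection equals the threshold against those that are
independent Gaussian noise in the other directions. This theorem does not refer
to prediction, and applies to other questions about projections as well.

\subsection{Notation}
We fix a sequence $d=d_n$ with $d/n\to\kappa$, and take limits as $n\to\infty$.
We write $\gamma_d$ for $N(0,I_d)$, $\gamma=\gamma_1$, and $\sigma$ for the
uniform distribution on the unit sphere of $\R^d$. Relative entropy, total
variation distance and Shannon entropy are $\KL$, $\TV$ and $H$, and
$\Rightarrow$ is convergence in distribution. Prediction sets may be randomized
and need not be intervals. Measurability is assumed without comment.

\section{Background}
We first recall what is known about~\eqref{eqn:CC}, and then the results on
Gaussian data that we build on.

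\subsection{Restricted conditional coverage}
Conformal prediction gives marginal coverage without assumptions
\citep{vovk2005}, but coverage conditional on the exact value of $X_{n+1}$ is
unattainable \citep{vovk2012,lei2014}. \citet{tibshirani2026} give a recent
account of both facts in the language of hypothesis testing.

For balls and half-spaces, \citet{barber2021} attain the oracle length when
$d\ll\delta n/\log^2n$. They show that a randomized version of the trivial method
cannot be improved when $d\geq2n+1$, provided that~\eqref{eqn:CC} is required for
all \emph{exchangeable} data. For i.i.d.\ data their argument needs $d\gg n^2$.
Later work gives methods for overlapping groups and classes of weights
\citep{jung2023,gibbs2025}, and bounds of order $\sqrt{d/n}$, up to logarithms,
on the coverage error conditional on the sample \citep{areces2024,duchi2025}.
Bounds that hold up to constants do not locate the optimal length between the two
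benchmarks when $d\asymp n$.

The gap between $n$ and $n^2$ also appears in related problems. It is present in
the general bounds of \citet{gollakota2023} for testable learning
\citep{rubinfeld2023}, where a procedure checks its assumptions before relying on
them, as ours will. \citet{muller2025} find it in lower confidence bounds on the
risk of a model class. For linear regression with Gaussian features they prove
hardness when $d\gg n$, by placing the data on a hidden hyperplane. The case
$T=0$ of our construction below is the same device.

\subsection{Hidden directions in Gaussian data}
Most projections of a high-dimensional distribution are nearly Gaussian
\citep{sudakov1978,diaconis1984}. \citet{bickel2018} and \citet{montanarizhou2022}
ask which exceptional projections a Gaussian \emph{sample} has. Our question is
which projections of the \emph{population} such a sample rules out.

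Distributions that are Gaussian except along one hidden direction are a standard
source of lower bounds \citep{diakonikolas2017}. We will compute their detection
threshold from the following formula. Let
\[D_0(q)=-\tfrac12\{q+\log(1-q)\},\qquad 0\leq q<1.\]
\begin{theorem}[{\citealp[Theorem 1]{barbier2019}}]\label{thm:RS}
Let $X_1,\dots,X_N\sim\gamma_d$ and $v\sim N(0,I_d/d)$ be independent. Given
these, let $O_i\sim\mathsf p(\cdot\mid v^\top X_i)$ independently, where
$\mathsf p(\cdot\mid t)$ is a fixed distribution on a finite set depending
continuously on $t$. If $N/d\to a\in(0,\infty)$, then
\[-\frac1dH(O_1,\dots,O_N\mid X_1,\dots,X_N)\to
\sup_{0\leq q<1}\{-aH(O\mid G_q)-D_0(q)\},\]
where $G,G_q$ are standard normal with correlation $\sqrt q$ and
$O\sim\mathsf p(\cdot\mid G)$.
\end{theorem}
\noindent This is the special case of a Gaussian prior and a finite output
alphabet, with the inner optimization evaluated by
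$\inf_{r\geq0}\frac12\{r-\log(1+r)-rq\}=-D_0(q)$.

\section{Hardness of conditional coverage}\label{sec:lower}

\subsection{Invisible subgroups}
Fix a distribution $\pi$ with a density on $\R^k$. Let $\nu$ be the law of a pair
$(T,S)\in\R\times\R^k$, where $T$ stands for a projection of the features and $S$
for a label. Let $\nu^{(q)}$ be the law of $(\sqrt q\,T+\sqrt{1-q}\,G,\,S)$, with
$G\sim\gamma$ independent. We call $\nu$ \emph{$\kappa$-invisible} if
\begin{equation}\label{eqn:invisible}
D_\nu(q):=\KL(\nu^{(q)}\,\|\,\gamma\times\pi)\leq\kappa D_0(q)
\quad\text{for all }0\leq q<1.
\end{equation}
Taking $q=0$ forces $S\sim\pi$. If $T=0$ then $D_\nu=D_0$. So the condition says
that, at every noise level, $\nu$ is at most $\kappa$ times as conspicuous as a
direction in which the data do not vary at all.

Now take the label to be a variable $U$ uniform on $[0,1]$. Let $\Wk$ be the set
of functions $w(s)=\PP\{B=1\mid U=s\}$ that arise from a triple $(T,U,B)$, with
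$B\in\{0,1\}$, such that $(T,U)$ has a $\kappa$-invisible law and
\begin{equation}\label{eqn:B}
\One{T>\theta}\leq B\leq\One{T\geq\theta}\quad
\text{for some }\theta\in[-\infty,\infty].
\end{equation}
Here $U$ will be the rank of the noise, and $w(s)$ is the chance that a point of
rank $s$ belongs to a hidden half-space.

For example, if $T\mid U\sim N(0,1+\beta(U))$, then
$D_\nu\leq\E[\beta(U)^2]D_0$. Suppose that $n=10d$, and set $\beta=\sqrt2$ on the
5\% of points that an oracle 95\% interval misses and $\beta=0$ elsewhere. This
law is invisible. The half-space $\{T>1.3\}$ contains about 10\% of the
population, and the coverage on it is only about 90\%.

\subsection{A lower bound}
We measure length under the distribution $P_n$ given by
\begin{equation}\label{eqn:model}
X\sim N(0,I_d),\qquad Y=\mu_n(X)+\varepsilon,\qquad
\varepsilon\sim F\text{ independent of }X,
\end{equation}
where $\mu_n$ is arbitrary and the distribution function $F$ has a positive
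density. (For half-spaces, any known mean and nonsingular covariance reduce to
this case.) Let $\len(\Ch_n)$ be the expected Lebesgue measure of
$\Ch_n(X_{n+1})$ given the training data, for $X_{n+1}\sim\gamma_d$.

A \emph{profile} is a function $\phi:[0,1]\to[0,1]$. It describes the randomized
set that omits $y$ with probability $\phi(F(y-\mu_n(x)))$. We call $\phi$
\emph{feasible} if
\begin{equation}\label{eqn:feasible}
\int_0^1w(\phi-\alpha)\leq0\quad\text{for all }w\in\Wk\text{ with }
\int_0^1w\geq\delta,
\end{equation}
and \emph{strictly feasible} if the first inequality is always strict. Define
\[\Lambda_F(\kappa)=\inf_{\phi\text{ feasible}}\len_F(\phi),\qquad
\len_F(\phi)=\int_\R\{1-\phi(F(e))\}\,\mathsf de.\]

\begin{theorem}\label{thm:lower}
Suppose that each $\Ch_n$ satisfies $(1-\alpha,\delta,\Xset)$-CC. Then,
under~\eqref{eqn:model},
\[\liminf_{n\to\infty}\PP\{\len(\Ch_n)>\ell\}>0\quad
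\text{for every }\ell<\Lambda_F(\kappa).\]
\end{theorem}
\noindent In particular, if the length of a valid method converges in probability
to a constant, that constant is at least $\Lambda_F(\kappa)$. The method is
allowed to know $\mu_n$ and $F$. What it lacks is evidence that~\eqref{eqn:model}
is true. All proofs are in the Appendix.

\section{Attaining the lower bound}
To match Theorem~\ref{thm:lower}, we must show that visible projections can be
ruled out with no assumption on the rest of the distribution.

\subsection{Certifying all projections}
Let $\mathcal P_m$ be the partition of $\R^k$ into the dyadic cubes of side
$2^{-m}$ in $[-2^m,2^m)^k$ and one remaining cell. A function $g(t,s)$ is
\emph{regular}, with integer parameters $(m,M)$, if it takes values in $[1/M,M]$,
is continuous in $t$, depends on $s$ only through its cell in $\mathcal P_m$, and
satisfies $\int g(t,s)\gamma(\mathsf dt)=1$ for all $s$. Write $\nu_g$ for the
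law with density $g$ relative to $\gamma\times\pi$. Fix a list $g_1,g_2,\dots$ of
regular functions that contains, for each $(m,M)$, an
$L^1(\gamma\times\pi)$-dense subset of those with these parameters.

The test takes data $(X_i,S_i)_{i\leq n}$ scaled so that $\|X_i\|^2=d$. Let
$\mathbf X$ have rows $X_i$, and put
\[K_{ij}=\frac{X_i^\top X_j}d,\qquad
\mathbf B_{ij}=(dK_{ij}^2-1)\One{i\neq j},\qquad
Z_g=\int\prod_{i=1}^ng(u^\top X_i,S_i)\,\sigma(\mathsf du).\]
For an integer $J$, the test $\mathcal T_J$ accepts when all of the following
hold.
\begin{enumerate}
\item[(T1)] $\|\mathbf X\|_\op\leq(2+\sqrt\kappa)\sqrt n$, \
$\max_{i\neq j}|K_{ij}|\leq d^{-2/5}$, \ and $\|\mathbf B\|_\op\leq n^{9/10}$.
\item[(T2)] The empirical distribution function of the $S_i$ is uniformly within
$1/J$ of the distribution function of $\pi$.
\item[(T3)] $\log Z_{g_j}\leq n/J$ for $j=1,\dots,J$.
\end{enumerate}

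\begin{theorem}\label{thm:certify}
Call the data null if the $X_i$ are i.i.d.\ uniform on the sphere of radius
$\sqrt d$ and the $S_i$ are i.i.d.\ from $\pi$, independently of the $X_i$.
\begin{enumerate}
\item[(a)] For each $J$, the test $\mathcal T_J$ accepts null data with
probability tending to one. This remains true if the labels are changed to any
$S_i'$ with $\frac1n\sum_i\min\{\|S_i'-S_i\|,1\}\to0$ in probability.
\item[(b)] Along any subsequence of $n$, let $J_n\to\infty$, and let $Q_n$ be
arbitrary distributions of $(X,S)$ with $\|X\|^2=d$. Suppose that
$\mathcal T_{J_n}$ accepts $n$ i.i.d.\ draws from $Q_n$ with probability bounded
away from zero. Then, for any unit vectors $v_n$, the laws of $(v_n^\top X,S)$
under $Q_n$ are tight, and all their limit points are $\kappa$-invisible.
\item[(c)] For every $\nu$ in a weakly dense subset of the $\kappa$-invisible
laws, and any tests that accept null data with probability tending to one, there
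are $Q_n$ and $v_n$ with $(v_n^\top X,S)\Rightarrow\nu$ such that samples from
$Q_n$ are accepted with probability tending to one.
\end{enumerate}
\end{theorem}

Why should (b) hold? The statistic $Z_g$ is the likelihood ratio for a hidden
direction with a Gaussian complement, and it is not obvious that it stays large
when the complement is chosen adversarially. We show that any distribution
passing (T1) has a \emph{convex} set of nearly Gaussian directions that contains
almost the whole sphere. Restricting the integral to this set can only decrease
$Z_g$. After the restriction, the observations can be exchanged one at a time for
observations with a Gaussian complement. For those, rotation invariance shows
that the restriction costs nothing.

The test can exclude properties that the sample itself has. If $1/2<\kappa<1$,
a Gaussian sample with random binary labels is linearly separable with
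probability tending to one \citep{cover1965}. The test nevertheless certifies
that the population is not. Indeed, invisibility implies $\E[T\mid S]=0$
(see~\eqref{eqn:moments}), so separation would force $T=0$, which is not
$\kappa$-invisible.

\subsection{An upper bound}\label{sec:method}
Our method takes a target length $\ell$ and a regression function $\muh_n$ that
is fixed independently of the data. It uses $\lceil\sqrt n\rceil$ observations to
form the empirical distribution function $\widehat F$ of the residuals, and sets
$\widehat U(x,y)=\widehat F(y-\muh_n(x))$. Each remaining observation is
converted to the form
\begin{equation}\label{eqn:convert}
\Big(\frac{\sqrt d\,X}{\|X\|},\ \big(W,\widehat U(X,Y)\big)\Big),\qquad
W=\frac{\|X\|^2-d}{\sqrt{2d}},
\end{equation}
with an arbitrary direction if $X=0$. These are passed to the test, with
$\pi=\gamma\times\mathrm{Unif}[0,1]$.

\begin{lemma}\label{lem:calibrate}
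For each continuous, strictly feasible $\phi$ there are integers $J(\phi)$ and
$N(\phi)$ with the following property. If $n\geq N(\phi)$, and the distribution
of $(X,\widehat U)$ has $\E[\phi(\widehat U)\mid X\in A]>\alpha$ for some ball or
half-space $A$ of probability at least $\delta$, then $\mathcal T_{J(\phi)}$
accepts with probability at most $\alpha$.
\end{lemma}

List the strictly feasible profiles that are continuous and piecewise linear,
with rational knots and values, and that equal one near $0$ and near $1$. Let
$\phi$ be the first for which $N(\phi)\leq n$ and
$\len_{\widehat F}(\phi)\leq\ell$. Draw $\xi\sim\mathrm{Unif}[0,1]$ and report
\begin{equation}\label{eqn:method}
\Ch_n(x)=\begin{cases}\{y:\phi(\widehat U(x,y))<\xi\},&
\text{if such a $\phi$ exists and $\mathcal T_{J(\phi)}$ accepts},\\
\R,&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
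The method~\eqref{eqn:method} satisfies $(1-\alpha,\delta,\Xset)$-CC for every
$n$ and every $\muh_n$. Under~\eqref{eqn:model}, if $\ell>\Lambda_F(\kappa)$ and
$\muh_n(X)-\mu_n(X)\to0$ in probability, then
\[\PP\{\len(\Ch_n)\leq\ell\}\to1.\]
\end{theorem}
\noindent Theorems~\ref{thm:lower} and~\ref{thm:upper} together identify
$\Lambda_F(\kappa)$ as the optimal length, for balls and for half-spaces alike.
The method does not need to know $F$.

\subsection{Special case: symmetric unimodal noise}
Suppose that the density of $F$ is continuous, symmetric, and strictly decreasing
on $[0,\infty)$. The oracle length at level $1-a$ is then
$L_F(1-a)=2F^{-1}(1-a/2)$, and the trivial length of \citet{barber2021} is
\[\Ltriv=\inf_{c\in[0,1]}\frac{1-\alpha}{1-c\alpha}\,L_F(1-c\alpha\delta).\]

\begin{proposition}\label{prop:shape}
Under these assumptions:
\begin{enumerate}
\item[(a)] $\Lambda_F$ is nondecreasing, and
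$\Lambda_F(\kappa)-L_F(1-\alpha)\asymp\sqrt\kappa$ as $\kappa\to0$.
\item[(b)] If $\kappa\geq1$, then $\Lambda_F(\kappa)=\Ltriv$. If $\kappa<1$, then
$\Lambda_F(\kappa)<\Ltriv$ for all sufficiently small $\delta$.
\item[(c)] If $\kappa>1/2$ and~\eqref{eqn:CC} is required for all exchangeable
data, then Theorem~\ref{thm:lower} holds with $\Ltriv$ in place of
$\Lambda_F(\kappa)$.
\end{enumerate}
\end{proposition}
\noindent Conformal guarantees usually hold for exchangeable data at no extra
charge. Parts (b) and (c) show that here, independence is worth a nonvanishing
amount of length.

\section{Discussion}
We have computed the cost of conditional coverage on balls and half-spaces when
the dimension is proportional to the sample size. The cost comes entirely from
the projections in~\eqref{eqn:invisible}, which no test can exclude, since a
single test excludes all the others.

Several questions remain. Our criterion is length with high probability.
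Invisible laws may still be detectable with nonvanishing error probabilities, as
weak covariance spikes are \citep{onatski2013}. A method whose length fluctuates
could exploit this, and we have not determined the optimal \emph{expected}
length. Also, our method establishes a limit and is not meant for practice: it
integrates over a high-dimensional sphere, and $J(\phi)$ and $N(\phi)$ come from
a compactness argument. Can they be made explicit? Finally, what
replaces~\eqref{eqn:invisible} when the covariance is unknown, or when each group
depends on several directions?

\appendix
\section{Proof of the certification result (Theorem~\ref{thm:certify})}

\subsection{Preliminary lemmas}
We often use that $\KL$ is convex and weakly lower semicontinuous, and does not
increase under Markov kernels.

Let $\nu$ be $\kappa$-invisible. Take a finite partition of the labels into cells
of probabilities $\pi_j>0$, and let $m_j,s_j$ be the mean and variance of $T$ in
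cell $j$. These are finite because $D_\nu(1/2)<\infty$. Since the Gaussian
maximizes entropy for a given variance,
\[D_\nu(q)\geq\tfrac12\sum_j\pi_j\big\{qm_j^2+q(s_j-1)-\log(1+q(s_j-1))\big\}.\]
Comparing with $D_0(q)=q^2/4+O(q^3)$ as $q\to0$ gives
\begin{equation}\label{eqn:moments}
\E[T\mid S]=0,\qquad\sum_j\pi_j(s_j-1)^2\leq\kappa.
\end{equation}

For a unit vector $v$, let $Q_{\nu,v}$ be the law of $(Tv+G_\perp,S)$, where
$(T,S)\sim\nu$ and $G_\perp$ is an independent standard Gaussian vector in
$v^\perp$. For regular $g$, let $\QQ_n$ be the mixture of $Q_{\nu_g,v}^n$ over
$v\sim\sigma$. Its density relative to $\PP_n=(\gamma_d\times\pi)^n$ is $Z_g$.

\begin{lemma}\label{lem:planted}
Let $g$ be regular.
\begin{enumerate}
\item[(a)] $\frac1n\E_{\QQ_n}\log Z_g\to\sup_q\{D_{\nu_g}(q)-\kappa D_0(q)\}$.
\item[(b)] If $\nu_g$ is $\kappa'$-invisible for some $0<\kappa'<\kappa$, then
$\E\big\|\E[vv^\top\mid\mathrm{data}]\big\|_F^2\to0$ under the mixture. Moreover
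$\QQ_n$ is contiguous to $\PP_n$, meaning that $\PP_n(E_n)\to0$ implies
$\QQ_n(E_n)\to0$.
\end{enumerate}
\end{lemma}

The next two lemmas concern distributions $Q_n$ of $(X,S)$ with $\|X\|^2=d$. Let
$(X',S')$ be an independent copy and let $K=X^\top X'/d$. For a complex function
$h=h(X,S)$, write $h'=h(X',S')$. We assume that
\begin{equation}\label{eqn:quasi}
\sup_{\|u\|=1}\E|u^\top X|\leq C_0,\qquad d\,\E|K|^3\to0,\qquad
\sup_{|h|\leq1}\big|\E[h\overline{h'}(dK^2-1)]\big|\to0.
\end{equation}
We also assume that $(v_n^\top X,S)\Rightarrow\nu$ for some unit vectors $v_n$,
where $\nu$ has label marginal $\pi$.

\begin{lemma}\label{lem:convex}
There are symmetric convex sets $\mathcal C_n\subseteq\R^d$ such that:
\begin{enumerate}
\item[(i)] a uniform unit vector in $v_n^\perp$ lies in $\mathcal C_n$ with
probability tending to one;
\item[(ii)] for any fixed $p$ and any unit vectors
$x_1,\dots,x_p\in\mathcal C_n$ whose Gram matrix converges to $\Gamma$, we have
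$(v_n^\top X,S,x_1^\top X,\dots,x_p^\top X)\Rightarrow\nu\times N(0,\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compare}
For every regular $g$, \
$\E_{Q_n^n}\log Z_g\geq\E_{Q_{\nu,v_n}^n}\log Z_g-o(n)$.
\end{lemma}

Asymptotic normality on a convex set of directions is the hypothesis of the
universality theorem of \citet{montanarisaeed2022}, and
Lemma~\ref{lem:compare} uses it in the same spirit, through Lindeberg's method.
The new point is Lemma~\ref{lem:convex}, which derives such a hypothesis from
conditions that can be tested.

\subsection{Proof of Theorem~\ref{thm:certify}}
\paragraph{Part (a).} Write $X_i=\sqrt d\,G_i/\|G_i\|$ with $G_i\sim\gamma_d$.
The matrix with rows $G_i$ has norm at most $(1+o_P(1))(\sqrt n+\sqrt d)$, and
$\min_i\|G_i\|/\sqrt d\to1$. Also $\PP\{|K_{12}|>t\}\leq2e^{-dt^2/2}$. This gives
the first two bounds in (T1). For the third, the fourth moments of the sphere
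give
$\E[\mathbf B_{12}\mathbf B_{23}\mid X_1,X_3]=\frac2{d+2}\mathbf B_{13}$.
Hence each term of $\E\operatorname{tr}\mathbf B^4$ with four distinct indices is
$O(d^{-2})$. The other $O(n^3)$ terms are each $O(1)$, so
$\|\mathbf B\|_\op=O_P(n^{3/4})$.

The empirical law of the labels, changed or not, converges weakly in probability
to $\pi$. Since $\pi$ has a density, (T2) follows. For (T3), the law of
$u^\top X_1$ does not depend on $u$ and tends to $\gamma$. So
$\E Z_g=(1+o(1))^n$, and Markov's inequality gives $\log Z_g\leq o_P(n)$. The
change of labels moves $o_P(n)$ of them to another cell, and each move changes
$\log Z_g$ by at most $2\log M$.

\paragraph{Part (b).} We first derive~\eqref{eqn:quasi}. Put
$c_0=2+\sqrt\kappa$. On acceptance, $\frac1n\sum_i|u^\top X_i|\leq c_0$ for every
unit vector $u$. If $b=\E|u^\top X|>2c_0$, this average has variance at most
$b\sqrt d/n$, so the acceptance probability is $O(d^{-1/2})$. Thus the first
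condition holds with $C_0=2c_0$ for large $n$.

In particular $\E[|K|^3\mid X]\leq\E[|K|\mid X]\leq C_0/\sqrt d$. Let
$b=\E|K|^3$. By the variance formula for U-statistics, the average of
$|K_{ij}|^3$ over $i\neq j$ has variance
$O(b/(n\sqrt d)+b/n^2)=O(bd^{-3/2})$. On acceptance it is at most $d^{-6/5}$. If
$b>2d^{-6/5}$, the acceptance probability would therefore be $O(d^{-3/10})$. This
proves the second condition.

For the third, fix $h$ with $|h|\leq1$. The average of
$h(X_i,S_i)\overline{h(X_j,S_j)}\,\mathbf B_{ij}$ over $i\neq j$ is
$O(n^{-1/10})$ on acceptance. Its variance is $O((1+d^2\E|K|^3)/n)=o(1)$. So its
mean tends to zero, uniformly in $h$.

Next, (T2) implies that $S\Rightarrow\pi$ under $Q_n$, which
with~\eqref{eqn:quasi} gives tightness. Pass to a subsequence along which
$(v_n^\top X,S)\Rightarrow(T,S)\sim\nu$. The law of large numbers for bounded
variables and the bound on $\|\mathbf X\|_\op$ give $\E\min\{T^2,A\}\leq c_0^2$
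for every $A$. Thus $\E T^2<\infty$.

Suppose that $D_\nu(q_0)>\kappa D_0(q_0)$ for some $q_0$. This persists when the
label is replaced by its cell in a fine enough $\mathcal P_m$, and we make this
replacement. Choose $\rho\in(q_0,1)$ so close to one that, with $q_1=q_0/\rho$,
\[c:=D_\nu(q_0)-\kappa D_0(q_1)>0.\]
Take a unit vector $x_n\in\mathcal C_n\cap v_n^\perp$ from
Lemma~\ref{lem:convex}, and put $v_n'=\sqrt\rho\,v_n+\sqrt{1-\rho}\,x_n$. Then
$(v_n'^\top X,S)\Rightarrow\nu':=\nu^{(\rho)}$, and
$D_{\nu'}(q_1)=D_\nu(q_0)$.

The law $\nu'$ has a density $g'$ relative to $\gamma\times\pi$ that is
continuous in $t$. Its relative entropy is finite because $\E T^2<\infty$, so
$\nu'\{g'>M\}=o(1/\log M)$ as $M\to\infty$. Clip $g'$ to $[2/M,M/2]$, renormalize
it in each cell, and approximate the result from our list. This gives a listed
function $g$ with parameters $(m,M)$ and $\TV(\nu_g,\nu')=o(1/\log M)$. By lower
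semicontinuity, we can fix $M$ so large that
\[D_{\nu_g}(q_1)-\kappa D_0(q_1)\geq\tfrac34c,\qquad
2\log M\cdot\TV(\nu_g,\nu')\leq\tfrac14c.\]
Changing one observation changes $\log Z_g$ by at most $2\log M$. By
Lemma~\ref{lem:compare}, a coupling of $\nu'$ with $\nu_g$, and
Lemma~\ref{lem:planted}(a) together with rotation invariance,
\[\E_{Q_n^n}\log Z_g\geq\E_{Q_{\nu',v_n'}^n}\log Z_g-o(n)
\geq\E_{Q_{\nu_g,v_n'}^n}\log Z_g-\frac{cn}4-o(n)\geq\frac{cn}2-o(n).\]
The variance of $\log Z_g$ is $O(n)$ by bounded differences. So (T3) fails with
probability tending to one, a contradiction.

\paragraph{Part (c).} Take $\nu=\nu_g$ as in Lemma~\ref{lem:planted}(b). These
laws are dense by Lemma~\ref{lem:approx} below. Rescaling the features to the
sphere turns $\PP_n$ into null data. By contiguity, rescaled data from $\QQ_n$
are accepted with probability tending to one. The same is therefore true of
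$Q_{\nu,v_n}^n$ for some $v_n$, and rescaling does not affect the limit law of
the projection. \qed

\subsection{Proof of Lemma~\ref{lem:convex}}
Let $\omega=(v_n^\top X,S)$. Fix $a\in\R^{1+k}$ and $R>0$, and define
\[r(y)=\E\big[(X-iy)\,e^{ia^\top\omega+iy^\top X}\big]\in\mathbb C^d,\qquad
\|x\|_{a,R}=\sup_{\|y\|\leq R}|x^\top r(y)|.\]
The vector $r(y)$ is the error in Gaussian integration by parts.
By~\eqref{eqn:quasi}, $\|r(y)\|\leq2C_0+R$ when $\|y\|\leq R$. We will show that
the seminorm $\|x\|_{a,R}$ is small for most unit vectors $x$.

\paragraph{Step 1: $r(y)$ can be recovered from a very noisy copy of $y$.}
Fix $C>0$ and let $G\sim N(0,I_d/d)$. We claim that
\begin{equation}\label{eqn:decode}
\sup_{\|y\|\leq R}\E_G\big\|e^{C^2/2}\,r(y+CG)-r(y)\big\|^2\to0.
\end{equation}
Put $h=e^{ia^\top\omega+iy^\top X}$ and $\chi(X)=e^{iCG^\top X+C^2/2}$. With $\E$
denoting expectation under $Q_n$ for fixed $G$,
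\[e^{C^2/2}r(y+CG)=A-iy\,\E[h\chi(X)],\qquad A=\E[h\chi(X)(X-iCG)],\]
while $r(y)=\E[hX]-iy\,\E h$. The scalar $\E[h\chi(X)]$ has mean $\E h$ and
variance $\E[h\overline{h'}(e^{C^2K}-1)]=O(\E|K|)=o(1)$. It remains to compare
$A$ with $\E[hX]$.

For a polynomial $P$, we have
$\E_G[P(G)e^{iG^\top z}]=e^{-\|z\|^2/(2d)}\,\E_GP(G+iz/d)$. With $z=CX$ this
gives $\E_GA=(1+C^2/d)\E[hX]$. With $z=C(X-X')$ and
$P(G)=(X-iCG)^\top(X'+iCG)$, it gives
\begin{align*}
\E_G\|A\|^2&=\E\Big[h\overline{h'}\,e^{C^2K}
\Big(dK-C^2+2C^2K-\frac{2C^4(1-K)}d\Big)\Big]\\
&=\E[h\overline{h'}\,dK]+C^2\,\E[h\overline{h'}(dK^2-1)]
+O\big(d\,\E|K|^3+\E|K|+1/d\big),
\end{align*}
where we used $|K|\leq1$. The first term is $\|\E[hX]\|^2$, and the others vanish
uniformly in $h$ by~\eqref{eqn:quasi}. Hence
$\E_G\|A-\E[hX]\|^2\leq\E_G\|A\|^2-\|\E[hX]\|^2\to0$,
proving~\eqref{eqn:decode}.

\paragraph{Step 2: $r$ has a small range.} We use the Gaussian shift argument
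from the proof of the dual Sudakov inequality \citep{ledoux1991}, which
\citet{latala2006} applied to multilinear maps. Fix $\tau>0$. Suppose that
$y_1,\dots,y_N$ have norm at most $R$ and that the $r(y_j)$ are more than $2\tau$
apart. The sets $E_j=\{z:\|e^{C^2/2}r(z)-r(y_j)\|\leq\tau\}$ are disjoint. For
large $n$, by~\eqref{eqn:decode} and Cauchy--Schwarz,
\[\tfrac14\leq\PP\{y_j+CG\in E_j\}^2\leq e^{dR^2/C^2}\,\PP\{CG\in E_j\}.\]
Summing over $j$ gives $N\leq4e^{dR^2/C^2}$. A maximal such family gives a
$2\tau$-net of $\{r(y):\|y\|\leq R\}$. For $x$ uniform on the unit sphere of
$v_n^\perp$, the subgaussian maximal inequality then yields
\[\limsup_n\E\|x\|_{a,R}\leq2\tau+C_1(2C_0+R)R/C,\]
with $C_1$ universal. Since $\tau$ and $C$ are arbitrary, $\E\|x\|_{a,R}\to0$.

\paragraph{Step 3: normality.} Enumerate the pairs $(a_j,R_j)$ with rational
entries, and set
\[\mathcal C_n=\{x:\|x\|_{a_j,R_j}\leq1/j_n\text{ for all }j\leq j_n\}.\]
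If $j_n\to\infty$ slowly enough, (i) holds. For (ii), fix a rational $a$ and real
numbers $t_1,\dots,t_p$. Let $y=\sum_lt_lx_l$, and take a rational
$R>\sum_l|t_l|$. By the triangle inequality, $\|y\|_{a,R}\to0$. The function
$\psi(s)=\E e^{ia^\top\omega+isy^\top X}$ satisfies
\[\psi'(s)+s\|y\|^2\psi(s)=i\,y^\top r(sy).\]
Therefore $|\psi(1)-e^{-\|y\|^2/2}\psi(0)|\leq\|y\|_{a,R}\to0$. The joint laws in
(ii) are tight, and we have identified the characteristic function of every limit
point on a dense set. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
Write each unit vector $u\neq\pm v_n$ as $tv_n+\sqrt{1-t^2}\,x$, with $x$ a unit
vector in $v_n^\perp$. Let $\mathcal U$ be the set of $u$ for which
$x\in\mathcal C_n$, so that $\sigma(\mathcal U)\to1$. Let
$Z^{\mathcal U}\leq Z_g$ be the integral restricted to $\mathcal U$.

The distribution $Q_{\nu,v_n}$ is invariant under rotations fixing $v_n$. Under
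it, therefore, $\E[Z^{\mathcal U}/Z_g]=\sigma(\mathcal U)\to1$. Since also
$0\leq\log(Z_g/Z^{\mathcal U})\leq2n\log M-\log\sigma(\mathcal U)$, we obtain
\[\E_{Q_{\nu,v_n}^n}\log Z^{\mathcal U}=\E_{Q_{\nu,v_n}^n}\log Z_g-o(n).\]

Now replace the draws from $Q_{\nu,v_n}$ by draws from $Q_n$, one at a time.
Given the other $n-1$ observations, one replacement changes the expectation of
$\log Z^{\mathcal U}$ by
\[\big(\E_{Q_n}-\E_{Q_{\nu,v_n}}\big)\log\int g(u^\top X,S)\,\lambda(\mathsf du)\]
for some probability measure $\lambda$ on $\mathcal U$. It suffices to show that
this is $o(1)$ uniformly in $\lambda$. Approximating the logarithm uniformly on
$[1/M,M]$ by polynomials reduces this to showing, for each fixed $p$, that
\[\sup_{u_1,\dots,u_p\in\mathcal U}\Big|\big(\E_{Q_n}-\E_{Q_{\nu,v_n}}\big)
\prod_{l=1}^pg(u_l^\top X,S)\Big|\to0.\]
Any sequence of tuples has a subsequence along which the $t_l$ and the Gram
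matrix of the $x_l$ converge. Along it, $(u_1^\top X,\dots,u_p^\top X,S)$ has the
same limit law under both distributions, by Lemma~\ref{lem:convex}(ii). The
product is bounded and almost surely continuous under that law, so the difference
tends to zero. \qed

\subsection{Proof of Lemma~\ref{lem:planted}}
We may replace the label by its cell, so that it takes values $1,\dots,m$ with
probabilities $\pi_j>0$. Let $\mathcal K(n')$ be the relative entropy of the
mixture to the null for $n'$ observations in dimension $d$. Then
$\mathcal K(n)=\E_{\QQ_n}\log Z_g$ and
$0\leq\mathcal K(n'+1)-\mathcal K(n')\leq\log M$.

\paragraph{Part (a).} We reduce to Theorem~\ref{thm:RS} by rejection sampling.
For $0<p\leq1/(2M)$, define
\[\mathsf p(j\mid t)=p\,\pi_jg(t,j)\quad(1\leq j\leq m),\qquad
\mathsf p(0\mid t)=1-\sum_{j\geq1}\mathsf p(j\mid t),\]
and take $N=\lfloor n/p\rfloor$ observations. Theorem~\ref{thm:RS} also holds for
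$v\sim\sigma$. Indeed, replacing $v$ by $v/\|v\|$ changes each output with
probability $o(1)$ under a suitable coupling, and so changes the conditional
entropy by $o(N)$.

When $v\sim\sigma$, the outputs are i.i.d.\ and independent of $v$. Given $v$ and
the positions of the zero outputs, the observations with nonzero output are
i.i.d.\ from $Q_{\nu_g,v}$. Each of the others has density $1+O(p)$ relative to
$\gamma_d$, and hence relative entropy $O(p^2)$. The relative entropy of all $N$
observations to the product of the marginals of the $X_i$ and $O_i$ is
$NH(O)-H(O_{1:N}\mid X_{1:N})$. By the chain rule and convexity,
\[NH(O)-H(O_{1:N}\mid X_{1:N})=\E\,\mathcal K(\mathrm{Bin}(N,p))+O(Np^2)
=\mathcal K(n)+O(\sqrt n+pn).\]
In the same way, $H(O)-H(O\mid G_q)=pD_{\nu_g}(q)+O(p^2)$ uniformly in $q$. Apply
Theorem~\ref{thm:RS} with $a=1/(p\kappa)$, and then let $p\to0$.

\paragraph{Part (b).} We may assume $g\not\equiv1$. Let $u$ be a draw from the
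posterior of $v$. The first claim is equivalent to $u^\top v\to0$ in probability.
Suppose that $\PP\{|u^\top v|\geq c\}\geq c>0$ along a subsequence. Enlarge the
sample to size $n'=\lfloor d/\kappa'\rfloor$. Given $u$ and $v$, the pairs
$(u^\top X_i,S_i)$ with $i>n$ are i.i.d.\ with the law of
$(tT+\sqrt{1-t^2}\,G,S)$, where $t=u^\top v$. For $c\leq|t|\leq1$ these laws form
a weakly compact set. It does not contain $\gamma\times\pi$, as one sees from
characteristic functions, so it is at some Kolmogorov distance $2c'>0$ from
$\gamma\times\pi$. Consider the event that the empirical law of these pairs is at
distance at least $c'$ from $\gamma\times\pi$. It has probability at least
$c-o(1)$ under the mixture. Under the null, with $u$ generated from the data by
the same rule, its probability is exponentially small in $n$. Hence
$\mathcal K(n')$ is at least a positive multiple of $n$, whereas part (a) gives
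$\mathcal K(n')=o(n)$.

For contiguity we use a second moment restricted to small overlaps; see
\citet{elalaoui2020} and \citet{bandeira2022} for related arguments. By the
Hermite expansion and~\eqref{eqn:moments}, for unit vectors with $u^\top v=t$,
\[\E_{\gamma_d\times\pi}\big[g(u^\top X,S)g(v^\top X,S)\big]
\leq1+\tfrac12\kappa't^2+M^2|t|^3.\]
Fix $\kappa''\in(\kappa',\kappa)$, and $\tau>0$ such that the right side is at
most $e^{\kappa''t^2/2}$ for $|t|\leq\tau$. Let $Z^\tau$ be the part of the
integral $Z_g$ over $\{u:|u^\top v|\leq\tau\}$. Under the mixture,
\[\E Z^\tau\leq\int e^{n\kappa''(u^\top v)^2/2}\,\sigma(\mathsf du)
\leq(1-n\kappa''/d)^{-1/2}=O(1),\]
because the even moments of $\sqrt d\,u^\top v$ are at most those of $\gamma$.
The ratio $Z^\tau/Z_g$ is the posterior probability of
$\{u:|u^\top v|\leq\tau\}$, so it tends to one in probability. Thus $Z_g$ is
tight under $\QQ_n$. Contiguity follows from
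$\QQ_n(E)\leq A\,\PP_n(E)+\QQ_n\{Z_g>A\}$. \qed

\section{Additional proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}
Call $w$ \emph{plantable} if $w(s)=\int_\theta^\infty g(t,s)\gamma(\mathsf dt)$
for some $\theta\in\R$ and some regular $g$ such that $\nu_g$ is
$\kappa'$-invisible with $\kappa'<\kappa$. Suppose that
$\PP\{\len(\Ch_n)>\ell\}\to0$ along a subsequence. We will find a feasible
profile of length at most $\ell$.

Use the coordinates $(X,U)$ with $U=F(Y-\mu_n(X))$, so that
$P_n=\gamma_d\times\pi$ with $\pi$ uniform. Let $m_n(x,s)$ be the probability,
given the training data, that $\Ch_n(x)$ omits $\mu_n(x)+F^{-1}(s)$. Put
$\widehat\phi_n(s)=\int m_n(x,s)\gamma_d(\mathsf dx)$. By Fubini's theorem,
$\len(\Ch_n)=\len_F(\widehat\phi_n)$.

Fix plantable $w_1,\dots,w_r$ with $\int w_j>\delta$, arising from
$(g_j,\theta_j)$. We hide all of them in one distribution. Let
$V=(v_1,\dots,v_r)$ be a uniformly random orthonormal frame, let $Q_V$ have
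density $\prod_jg_j(v_j^\top x,s)$ relative to $P_n$, and let $\QQ^{(r)}$ be the
mixture of $Q_V^n$. Define $\QQ^{(j)}$ likewise with the first $j$ directions.

Given data in dimension $d-j+1$, consider the operation that appends $j-1$
coordinates drawn from $\nu_{g_1},\dots,\nu_{g_{j-1}}$ conditionally on the
labels, and then applies one uniform rotation. It takes the null to
$\QQ^{(j-1)}$, and takes the mixture for $g_j$ alone to $\QQ^{(j)}$. Contiguity
is transitive and is preserved by Markov kernels. So, by
Lemma~\ref{lem:planted}(b), $\QQ^{(r)}$ is contiguous to $P_n^n$, and
\begin{equation}\label{eqn:short}
\QQ^{(r)}\{\len_F(\widehat\phi_n)>\ell\}\to0.
\end{equation}

Given the other directions, the posterior of $v_j$ is that of
Lemma~\ref{lem:planted} in dimension $d-r+1$. By that lemma and Jensen's
inequality, $\E\|\E[VV^\top\mid\mathrm{data}]\|_F^2\to0$. Equivalently,
$\E\|V^\top V'\|_F^2\to0$ for two independent posterior draws $V,V'$. Let
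\[f_j(t,s)=\One{t_j>\theta_j}\prod_{i=1}^rg_i(t_i,s),\qquad\text{so that}\qquad
\int f_j(t,s)\,\gamma_r(\mathsf dt)=w_j(s).\]
Under $\gamma_d$, the maximal correlation between $V^\top X$ and $V'^\top X$ is
$\|V^\top V'\|_\op$. Therefore
\begin{equation}\label{eqn:predict}
\E\,\big\|\E[f_j(V^\top x,s)\mid\mathrm{data}]-w_j(s)\big\|_{L^2(P_n)}^2
\leq\|f_j\|_\infty^2\,\E\|V^\top V'\|_\op\to0.
\end{equation}

The half-space $\{v_j^\top x>\theta_j\}$ has probability $\int w_j>\delta$ under
$Q_V$. Up to a null set it is an increasing union of balls, so~\eqref{eqn:CC}
applies to it for each of our classes $\Xset$. That is,
\[\E_{Q_V^n}\int f_j(V^\top x,s)\,\{m_n(x,s)-\alpha\}\,\mathsf dP_n(x,s)\leq0.\]
Averaging over $V$ and using~\eqref{eqn:predict} gives
$\E_{\QQ^{(r)}}\int w_j(\widehat\phi_n-\alpha)\leq o(1)$. Let $\phi_n$ be the
mean of $\widehat\phi_n$ under $\QQ^{(r)}$, conditional on
$\len_F(\widehat\phi_n)\leq\ell$. Then $\len_F(\phi_n)\leq\ell$, and
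by~\eqref{eqn:short}, $\int w_j(\phi_n-\alpha)\leq o(1)$ for every $j$.

The profiles with $\len_F\leq\ell$ form a closed, bounded, convex subset of
$L^2[0,1]$, which is weakly compact. A weak limit point of $\phi_n$ satisfies the
constraints for $w_1,\dots,w_r$. By the finite intersection property, one profile
$\phi$ with $\len_F(\phi)\leq\ell$ satisfies them for all plantable $w$ with
$\int w>\delta$. Lemma~\ref{lem:approx} extends this to all $w\in\Wk$ with
$\int w>\delta$. If $\int w=\delta$, we can enlarge $B$ in~\eqref{eqn:B} by an
event of arbitrarily small positive probability, lowering $\theta$ if necessary
and randomizing at the boundary. So the constraint holds in this case too, and
$\phi$ is feasible. \qed

\subsubsection{Supporting lemma}
\begin{lemma}\label{lem:approx}
Every $\kappa$-invisible law is a weak limit of laws $\nu_g$, with $g$ regular,
each of which is $\kappa'$-invisible for some $\kappa'<\kappa$. Every $w\in\Wk$
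is an $L^1$ limit of plantable functions.
\end{lemma}
\begin{proof}
One construction proves both claims. Take $(T,S,B)$ and $\theta$ as
in~\eqref{eqn:B}. We may assume that $\theta$ is finite, since the constants
$w=0$ and $w=1$ are approximated by taking $g\equiv1$. Replace the conditional
law of $(T,B)$ given $S$ by its conditional law given the cell of $S$ in a fine
partition $\mathcal P_m$. This does not increase $D_\nu$, and changes $\nu$ and
$w$ arbitrarily little.

We now work within a cell of probability $\pi_j>0$. For a law $\lambda$ on $\R$,
write $D_\lambda(q)=\KL(\lambda^{(q)}\|\gamma)$. Let $\lambda$ be the law of $T$
in the cell. It is centered, has finite variance, and satisfies
$D_\lambda\leq\kappa D_0/\pi_j$. After mixing in a little of $\gamma$, we may
assume that both values of $B$ have positive probability. Fix a small $\eta>0$
and $0<\zeta<\eta\kappa$.

A centered law is a mixture of centered laws on at most two points. Collecting
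those supported in a large bounded interval, we can write
$\lambda=(1-\omega)\lambda_c+\omega\lambda_t$, where both components are
centered, $\lambda_c$ has compact support, and
$\omega\int(1+z^2)\lambda_t(\mathsf dz)$ is as small as we wish. For
$T\sim\lambda_c$, generate $B$ from $T$ as before, and let
$b=\PP\{B=1\}\in(0,1)$. For small $\tau>0$, let $\lambda_c'$ be the law of
$T+\tau(B-b)$. It is centered, has no atom at $\theta$, and gives mass $b$ to
$(\theta,\infty)$.

Let $\lambda_0=\eta\gamma+(1-\eta)\lambda$. Obtain $\lambda_1$ from $\lambda_0$
by replacing the component $\lambda_t$ with $\gamma$, and obtain $\lambda_2$ from
$\lambda_1$ by replacing $\lambda_c$ with $\lambda_c'$. We claim that, if the
interval is large enough and then $\tau$ is small enough,
\begin{equation}\label{eqn:approx}
D_{\lambda_2}\leq D_{\lambda_0}+\zeta D_0\leq(1-\eta)D_\lambda+\zeta D_0.
\end{equation}
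Given this, use $\lambda_2^{(\rho)}$ in each cell, with $\rho$ close to one. Its
density relative to $\gamma$ is continuous, bounded, and at least $\eta$.
Averaging~\eqref{eqn:approx} over cells shows that the resulting law is
$((1-\eta)\kappa+\zeta)$-invisible. It approximates $\nu$, and its mass above
$\theta$ approximates $w$.

To prove~\eqref{eqn:approx}, choose $q_0$ with $\zeta D_0(q_0)\geq2$. The
relative entropy of a mixture of $p$ laws is at most the weighted average of
their relative entropies, and at least this average minus $\log p$. Translating a
component affects its relative entropy only through its second moment. Hence
$D_{\lambda_1}\leq D_{\lambda_0}+\log2$ and
$D_{\lambda_2}\leq D_{\lambda_1}+\log3+O(\tau)$, uniformly in $q$. This settles
the range $q\geq q_0$.

For $q\leq q_0$, let $f_i\geq\eta$ be the density of $\lambda_i^{(q)}$ relative
to $\gamma$. Then $D_{\lambda_i}(q)=\int\Upsilon(f_i)\,\mathsf d\gamma$, where
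$\Upsilon(x)=x\log x-x+1$, and $\sqrt\Upsilon$ is Lipschitz on $[\eta,\infty)$.
For any centered law of variance $s$, Jensen's inequality shows that the
corresponding density satisfies
\[f(z)\geq\exp\Big\{-\frac{q(z^2+s)}{2(1-q)}\Big\}
\geq1-\frac{q(z^2+s)}{2(1-q_0)}.\]
Applying this to $\lambda_1$ and to $\lambda_t$ gives
\[1-f_1\leq Cq(1+z^2),\qquad f_1-f_0\leq o(1)\,q(1+z^2),\]
where $o(1)$ refers to the growth of the interval and is uniform in $q\leq q_0$.
Since $f_1-f_0$ integrates to zero, the second bound implies
$\|f_1-f_0\|_{L^1(\gamma)}=o(1)q$.

Let $\Delta(z)$ be the distance from $f_1(z)$ to the segment between $1$ and
$f_0(z)$. Then $\Delta\leq|f_1-f_0|$, and the last display gives
$\Delta\leq Cq(1+z^2)$. So
$\int\Delta^2\,\mathsf d\gamma\leq
(\int\Delta\,\mathsf d\gamma)^{1/2}(\int\Delta^3\,\mathsf d\gamma)^{1/2}=o(1)q^2$.
On this segment $\Upsilon\leq\Upsilon(f_0(z))$, and therefore
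$\sqrt{D_{\lambda_1}(q)}\leq\sqrt{D_{\lambda_0}(q)}+o(1)q$.

Finally, $\lambda_1$ and $\lambda_2$ have the same mean. By the Hermite
expansion, $\|f_2-f_1\|_{L^2(\gamma)}$ is at most $q/q_0$ times its value at
$q_0$, and that value tends to zero with $\tau$. Thus
$\sqrt{D_{\lambda_2}(q)}\leq\sqrt{D_{\lambda_1}(q)}+o(1)q$ as $\tau\to0$. Since
$q^2\leq4D_0(q)$ and $D_{\lambda_0}\leq\kappa D_0/\pi_j$, we
obtain~\eqref{eqn:approx}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:calibrate}}
If the lemma fails, then along a subsequence there are $J_n\to\infty$,
distributions accepted by $\mathcal T_{J_n}$ with probability above $\alpha$, and
sets $A_n$ of probability at least $\delta$ with
$\E[\phi(\widehat U)\mid X\in A_n]>\alpha$. Apart from its boundary, each $A_n$
has the form $\{a_nW+b_nv_n^\top X>\theta_n\}$, with $a_n^2+b_n^2=1$ and
$\|v_n\|=1$. Let $T_n=\sqrt d\,v_n^\top X/\|X\|$, so that
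$v_n^\top X=(1+\sqrt{2/d}\,W)^{1/2}\,T_n$.

By Theorem~\ref{thm:certify}(b), along a further subsequence
\[(T_n,W,\widehat U,\One{X\in A_n})\Rightarrow(T,W,U,B),\qquad
(a_n,b_n,\theta_n)\to(a,b,\theta),\]
where $\theta\in[-\infty,\infty]$ and the law of $(T,(W,U))$ is
$\kappa$-invisible. Then~\eqref{eqn:B} holds with $T'=aW+bT$ in place of $T$.
With $G'\sim\gamma$ independent, the Markov kernel
\[(z,W,U)\mapsto\big(bz+a(\sqrt q\,W+\sqrt{1-q}\,G'),\,U\big)\]
takes $\gamma\times\gamma\times\mathrm{Unif}$ to $\gamma\times\mathrm{Unif}$, and
takes the noisy version of $(T,W,U)$ at level $q$ to that of $(T',U)$. So the law
of $(T',U)$ is $\kappa$-invisible, and $w(s)=\PP\{B=1\mid U=s\}$ belongs to
$\Wk$. As $\phi$ is continuous, $\int w\geq\delta$ and
$\int w(\phi-\alpha)\geq0$. This contradicts strict feasibility. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Condition on $\muh_n$ and $\widehat F$, which determine $\phi$. If no $\phi$ is
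selected, the method always covers. Otherwise, for $A\in\Xset$ of probability at
least $\delta$, the miscoverage on $A$ is
\[\PP\{\mathcal T_{J(\phi)}\text{ accepts}\}\cdot\E[\phi(\widehat U)\mid X\in A].\]
By Lemma~\ref{lem:calibrate}, one of the two factors is at most $\alpha$. This
proves validity.

Now let $\ell>\Lambda_F(\kappa)$, and take a feasible $\phi$ with
$\len_F(\phi)<\ell$. Let $\phi'$ be the indicator of the complement of
$[\alpha\delta/4,1-\alpha\delta/4]$. For small $\eta$, the profile
$(1-\eta)\phi+\eta\phi'$ has length below $\ell$ and
satisfies~\eqref{eqn:feasible} with slack $\eta\alpha\delta/2$. Approximating it
in $L^1(\mathsf ds+\mathsf dF^{-1}(s))$ gives a listed profile $\phi^*$ with
$\len_F(\phi^*)<\ell$.

Consistency of $\muh_n$ gives $\sup|\widehat F-F|\to0$ in probability. Since
$1-\phi^*$ is continuous and vanishes near $0$ and $1$, we have
$\len_{\widehat F}(\phi^*)\to\len_F(\phi^*)$. With probability tending to one,
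the method therefore selects $\phi^*$ or one of its finitely many predecessors.
The label in~\eqref{eqn:convert} differs by $o_P(1)$ from
$(W^*,F(\varepsilon))$, where $W^*\sim\gamma$ is the quantile transform of
$\|X\|^2$. This pair has law $\pi$ and is independent of $X/\|X\|$. By
Theorem~\ref{thm:certify}(a), each of the finitely many relevant tests accepts
with probability tending to one. On that event
$\len(\Ch_n)=\len_{\widehat F}(\phi)\leq\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:shape}}
Let $f=F'$, and let $\chi_a$ be the indicator of the complement of
$[a/2,1-a/2]$ in $[0,1]$. Among profiles of mean at most $a$, the shortest is
$\chi_a$, which has length $L_F(1-a)$.

\paragraph{Part (a).} Monotonicity holds because $\Wk$ increases with $\kappa$.
For the lower bound, let $\kappa\leq1$ and choose $\theta$ with
$\gamma((\theta,\infty))=\delta$. Choose $\psi$ with $|\psi|\leq1/2$, orthogonal
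to $1$ and $t$ in $L^2(\gamma)$, and with
$c_1=\int_\theta^\infty\psi\,\mathsf d\gamma>0$. The law with density
$1+\sqrt\kappa\,(\chi_\alpha(s)-\alpha)\psi(t)$ is $\kappa$-invisible, since the
$\chi^2$ divergence bounds its $D_\nu(q)$ by $\kappa q^2/4$. So
$w=\delta+c_1\sqrt\kappa\,(\chi_\alpha-\alpha)$ belongs to $\Wk$. Put
$e_0=F^{-1}(1-\alpha/2)$ and $\lambda=1/(\delta f(e_0))$. For feasible $\phi$,
adding $\lambda\int w(\phi-\alpha)\leq0$ to the length gives
\[\len_F(\phi)-L_F(1-\alpha)\geq\lambda c_1\alpha(1-\alpha)\sqrt\kappa
+\int_\R(\phi-\chi_\alpha)(\lambda wf-1)\,\mathsf de,\]
where $\phi,\chi_\alpha,w$ are evaluated at $F(e)$. The integrand is nonnegative
unless $|f(e)/f(e_0)-1|=O(\sqrt\kappa)$. That set has measure $o(1)$, and on it
the integrand is $O(\sqrt\kappa)$. The lower bound follows.

For the upper bound, put $a=\alpha-2C\sqrt\kappa/\delta$ and
$U_i=F(Y_i-\mu_n(X_i))$. Report the oracle interval of level $1-a$ if
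$\frac1n\sum_i\One{X_i\in A}(\chi_a(U_i)-a)\leq C\sqrt\kappa$ for all half-spaces
$A$, and report $\R$ otherwise. For a universal $C$, the uniform law of large
numbers for VC classes shows that this check is passed under~\eqref{eqn:model}
with probability tending to one. If the interval has miscoverage above $\alpha$
on a half-space of probability at least $\delta$, then the corresponding average
has mean at least $2C\sqrt\kappa$. By Hoeffding's inequality, the check is then
passed with probability at most $\alpha$ for large $n$. So the method is valid
for large $n$, and Theorem~\ref{thm:lower} gives
$\Lambda_F(\kappa)\leq L_F(1-a)=L_F(1-\alpha)+O(\sqrt\kappa)$.

\paragraph{Part (b).} Relate $c\in[0,1]$ and $t\in[0,\alpha]$ by
$1-t=(1-\alpha)/(1-c\alpha)$, so that $\alpha-t=c\alpha(1-t)$. The profile
$\phi_c=t+(1-t)\chi_{c\alpha\delta}$ has length $(1-t)L_F(1-c\alpha\delta)$. For
any $w:[0,1]\to[0,1]$ with $\int w\geq\delta$,
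\begin{equation}\label{eqn:triv}
\int w(\phi_c-\alpha)=(1-t)\Big(\int w\chi_{c\alpha\delta}-c\alpha\int w\Big)\leq0.
\end{equation}
Hence $\Lambda_F(\kappa)\leq\Ltriv$. If $\kappa\geq1$, taking $T=\theta=0$ shows
that $\Wk$ contains every $w$. Given a feasible $\phi$, let $t$ be a
$(1-\delta)$-quantile of $\phi(U)$, and let $w$ indicate a set of measure
$\delta$ on which $\phi$ is largest. Then
$\delta t+\int(\phi-t)_+\leq\alpha\delta$. So $t\leq\alpha$, and
$(\phi-t)_+/(1-t)$ is a profile of mean at most $c\alpha\delta$. It follows that
$\len_F(\phi)\geq(1-t)L_F(1-c\alpha\delta)\geq\Ltriv$.

Now let $\kappa<1$, and suppose that $\Lambda_F(\kappa)=\Ltriv$. The infimum
defining $\Ltriv$ is attained at some $c>0$. There can be no uniform slack
in~\eqref{eqn:triv} over $\Wk$, since otherwise we could shorten $\phi_c$. The
$\kappa$-invisible laws are tight by~\eqref{eqn:moments} and form a closed set,
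so equality holds for some triple $(T,U,B)$. This means that $\E B=\delta$ and
that $B=1$ whenever $\chi_{c\alpha\delta}(U)=1$. Since $\E[T\mid U]=0$, we get
$\theta\leq0$ and $\PP\{T>0\}\leq\delta$. As $\E T^2\leq2$, it follows that
$\E|T|=2\E T_+\leq2\sqrt{2\delta}$. If this occurred for arbitrarily small
$\delta$, then $T=0$ would be $\kappa$-invisible by closedness, which is false.

\paragraph{Part (c).} Fix $E\subseteq[0,1]$ of measure greater than $\delta$. By
\citet{cover1965}, a hyperplane separates the $X_i$ with $U_i\in E$ from the
others, among all $n+1$ points, with probability at least
$\PP\{\mathrm{Bin}(n,1/2)\leq d-1\}\to1$. A large ball then separates them as
well. With probability tending to one, these points make up at least a fraction
$\delta$ of the sample. Given the unordered sample, the data are exchangeable. So
validity gives $\E\int_E(\widehat\phi_n-\alpha)\leq o(1)$
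under~\eqref{eqn:model}. If $\PP\{\len(\Ch_n)>\ell\}\to0$ along a subsequence, a
weak limit as in the proof of Theorem~\ref{thm:lower} gives a profile $\phi$ with
$\len_F(\phi)\leq\ell$ and $\int_E(\phi-\alpha)\leq0$ for all $E$ of measure at
least $\delta$. By the argument in part (b), $\ell\geq\Ltriv$. \qed

\end{document}
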